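# Online Bilateral Trade: Full-Feedback Regret from a Few Yes/No Questions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In online bilateral trade with posted prices, the broker asks each trader one yes/no question per round. Under global budget balance, the optimal regret against the best feasible distribution over price pairs is then $\widetilde\Theta(T^{3/4})$ for valuations with bounded density, and linear without that assumption. This work shows that both barriers disappear when each trader answers a constant number of simultaneous price questions within a truthful mechanism. With five prices per trader, regret $\widetilde O(\sqrt T)$ is attained for every joint distribution of valuations. Three prices give $\widetilde O(T^{3/5})$, whereas two force linear regret. Against the best fixed price, two prices already give $\widetilde O(\sqrt T)$, even for adversarial valuations. Both square-root rates are optimal up to logarithmic factors, even among arbitrary truthful mechanisms that observe the valuations.

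**Key-words:** bilateral trade; online learning; global budget balance; distributional benchmark; bounded communication; gain from trade

## 1. Introduction

### 1.1. Background and Motivation

A broker between a seller and a buyer with private valuations cannot, in general, realize every efficient trade without a subsidy [14]. The online version of the problem, introduced in [7], asks how much more is lost when the market must also be learned. In each round the broker posts a price to each trader and sees only whether the offers are accepted.

Global budget balance [3] lets the broker spend earlier profit on later trades. The matching comparator is the *distributional benchmark*: the best distribution over price pairs with non-negative expected profit. It cannot be learned against an adversary [3]. Piccinato [15] attained it with regret $\widetilde O(T^{3/4})$ for i.i.d. valuations with bounded density. The companion paper [13] proved that the regret is linear if the density assumption is dropped.

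| Environment | Assumption | Feedback | Benchmark | Regret |
|---|---|---|---|---|
| Adversarial | – | Both valuations | Fixed price | $\widetilde\Theta(\sqrt T)$ [3] |
| Adversarial | – | One valuation, one bit | Fixed price | $\widetilde\Theta(T^{2/3})$ [9, 11] |
| Adversarial | – | One or two bits | Fixed price | $\widetilde\Theta(T^{3/4})$ [3, 9] |
| I.i.d. | Bounded density | One or two bits | Distribution | $\widetilde\Theta(T^{3/4})$ [9, 13, 15] |
| I.i.d. | – | One or two bits | Distribution | $\Theta(T)$ [13] |

Table 1: Known rates under global budget balance.

Table 1 seems to leave the broker two options: obtain exact valuations, or accept slow rates and a regularity assumption. That assumption excludes every market in which some valuation has positive probability. This raises the question studied here: how much must the traders reveal for the broker to learn at the full-feedback rate in every market?

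Mechanisms with few bid levels are classical when the prior is known [4]. In online learning, general truthful mechanisms have been studied for profit maximization with full feedback [10], and menus for selling to a single buyer [16]. These works do not address gain from trade under a budget constraint.

### 1.2. Overview of Results

The broker shows each trader a list of at most $k$ prices, and the trader marks the acceptable ones. There is no further interaction within the round, and truthful answers are a dominant strategy. The case $k=1$ is the usual two-bit model. Table 2 gives the resulting minimax regret, with no regularity or independence assumption on the two valuations.

| Prices per trader | Fixed price, adversarial | Distributional benchmark, i.i.d. |
|---|---|---|
| $k=1$ (known) | $\widetilde\Theta(T^{3/4})$ | $\Theta(T)$ |
| $k=2$ | $\widetilde\Theta(\sqrt T)$ | $\Theta(T)$ |
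| $k=3,4$ | $\widetilde\Theta(\sqrt T)$ | between $\widetilde\Omega(\sqrt T)$ and $\widetilde O(T^{3/5})$ |
| $k\ge5$ | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |

Table 2: Results of this work (Theorems 4.1, 5.1, 6.1 and 6.3).

The main result is the last column. The distributional benchmark is learnable for all distributions if and only if $k\ge3$. With $k=5$, which is less than three bits per trader, it is learnable at the optimal rate. The exact exponent for $k=3,4$ is not determined here.

The benchmark cannot be strengthened in the obvious way. If the comparator may offer two price pairs at once, then no finite $k$ gives sublinear regret (Theorem 6.2).

### 1.3. Key Concepts

**Guarded pairs.** A subsidized price pair cannot be rounded safely. Rounding inward may lose valuable trades, and rounding outward may subsidize harmful ones. The remedy is to round inward and to add two ordinary fixed prices, one at each end. Up to the grid step, this menu is at least as good as the original pair in both gain and profit, for every pair of valuations.

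**Interval questions.** Two prices reveal whether a valuation lies in an interval. An interval of small probability gives an answer of small variance, so it needs few samples. As a result, all rectangle probabilities on a grid can be learned to accuracy $\varepsilon$ in $\widetilde O(\varepsilon^{-2})$ rounds. The one-bit procedure of [6], which also uses a hierarchy of rectangles, takes $\widetilde O(\varepsilon^{-3})$.

**Room for questions.** A guarded pair occupies three places on each list, whereas a profitable pair occupies one. The larger the subsidy, the more often a profitable pair must be played, and those rounds leave room for interval questions. This trade-off gives the exponent $3/5$.

## 2. Repeated Bilateral Trade with Price Lists

### 2.1. Framework

**The learning protocol.** In round $t=1,\dots,T$, a seller and a buyer arrive with valuations $(s_t,b_t)\in[0,1]^2$. The learner chooses two lists $P,Q\subset[0,1]$ of at most $k$ prices each, and a *menu* $M\subseteq P\times Q$. It observes $\mathbb I\{s_t\le p\}$ for $p\in P$ and $\mathbb I\{q\le b_t\}$ for $q\in Q$.

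A pair $(p,q)\in M$ is *acceptable* if $s_t\le p$ and $q\le b_t$. Trade occurs if some pair is acceptable. The seller then receives the largest $p$, and the buyer pays the smallest $q$, among the acceptable pairs. Of two pairs with the same seller price, the one with the higher buyer price never affects the outcome. Menus may therefore be assumed to have at most $k$ pairs.

**Objective functions.** If trade occurs, $\mathrm{GFT}_t(M)=b_t-s_t$, and $\mathrm{Pro}_t(M)$ is the buyer's payment minus the seller's receipt. Otherwise both are zero. A single pair is identified with the menu containing it. For valuations $(S,B)\sim\mathcal D$, the expectations are written $\mathrm{GFT}(M)$ and $\mathrm{Pro}(M)$.

**Global budget balance.** Let $BB_0=0$ and $BB_t=BB_{t-1}+\mathrm{Pro}_t(M_t)$. The algorithms below keep $BB_t\ge0$ at all times and on every realization. The lower bounds assume at most that $\mathbb E[BB_T]\ge0$.

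**Benchmarks and regret.** For i.i.d. valuations with an arbitrary unknown law $\mathcal D$, define
$$\mathrm{OPT}=\sup_{\gamma\in\Delta([0,1]^2)}\big\{\mathbb E_\gamma[\mathrm{GFT}(p,q)]:\ \mathbb E_\gamma[\mathrm{Pro}(p,q)]\ge0\big\},\qquad \mathcal R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_t\mathrm{GFT}_t(M_t).$$
For an arbitrary sequence of valuations fixed in advance, define
$$\mathcal R_T^{\rm fix}=\max_p\sum_t\mathrm{GFT}_t(p,p)-\mathbb E\sum_t\mathrm{GFT}_t(M_t).$$
Throughout, $T\ge8$ is known, and all hidden constants are absolute.

### 2.2. Incentives

Fix the buyer's answers, and let $p^*$ be the largest seller price among the pairs whose buyer price was accepted. No answer earns the seller more than $p^*$. The truthful answer leads to trade at $p^*$ exactly when $s_t\le p^*$. The buyer's side is symmetric. Hence every menu is dominant-strategy incentive compatible and ex-post individually rational.

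A listed price that is not used in the menu leaves the trader indifferent between answers. Section 5.4 makes these incentives strict without changing the rates.

Every menu has the following property.

> $(\star)$ If $(s,b)$ trades, $s'\le s$ and $b'\ge b$, then $(s',b')$ trades, with seller price at least $s$ and buyer price at most $b$.

In particular, profit never exceeds gain from trade. Property $(\star)$ holds for every deterministic truthful and individually rational mechanism that makes no payment without trade, because such mechanisms have monotone trade regions and threshold payments [10, Proposition 1].

## 3. Price Discretization and Algorithm

### 3.1. Additive Grid and Guarded Pairs

Let $L=\lceil\log_2(\sqrt T+1)\rceil$, $K=2^L-1$ and $\delta=1/K$, so that $\sqrt T\le K\le2\sqrt T+1$. The additive grid is $\mathcal G_K=\{0,\delta,\dots,1\}$. Write $x^-$ and $x^+$ for the roundings of $x$ down and up to the grid.

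The *outer rounding* of $(p,q)$ is the pair $(p^+,q^-)$. If $p>q$, its *guarded rounding* is the menu
$$\{(p^-,q^+),\ (p^+,p^+),\ (q^-,q^-)\}.$$

**Lemma 3.1.** *Fix any valuations $(s,b)$.*

1. *Replacing $(p,q)$ by its outer rounding lowers the gain from trade and the profit by at most $\max\{p-q,0\}+2\delta$ each.*
2. *If $p>q$, replacing $(p,q)$ by its guarded rounding lowers each of them by at most $2\delta$.*

*Proof.* **Step 1: Outer rounding.** Every original trade is kept, and its profit falls by at most $2\delta$. On a new trade, both gain and profit are at least $q^--p^+\ge q-p-2\delta$.

**Step 2: Guarded rounding.** Since $p>q$, both $q^-\le p^-$ and $q^+\le p^+$ hold. If $s\le p^-$ and $b\ge q^+$, both mechanisms trade, and the new profit is at least $q^--p^+\ge q-p-2\delta$.

If $s>p^-$, only $(p^+,p^+)$ can be acceptable. The new profit is zero, while the original profit is non-positive. The new gain is non-negative. If an original trade is lost, then $s\le p^+$ forces $b<p^+$, so its gain was below $\delta$.

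If $b<q^+$, only $(q^-,q^-)$ can be acceptable, and the same argument applies. □

### 3.2. Multiplicative Grid for Profit

Following [3], profit is collected on
$$\mathcal F_K=\{(p,\,p+2^a\delta)\in\mathcal G_K^2:\ a=0,\dots,L-1\},\qquad A:=|\mathcal F_K|\le KL.$$
These pairs always have non-negative gain and profit. Versions of the next lemma appear in [3, 13]. A proof is included for completeness.

**Lemma 3.2.**

1. *For each $p\in[0,1]$ there is a set $\mathcal F(p)\subseteq\mathcal F_K$ of at most $2L$ pairs such that, for all valuations, $\mathrm{GFT}_t(p,p)\le3\delta+2\sum_{z\in\mathcal F(p)}\mathrm{Pro}_t(z)$.*
2. *For every $\mathcal D$, $\ \mathrm{OPT}\le4(1+\ln T)\big(\max_{z\in\mathcal F_K}\mathrm{Pro}(z)+\delta\big)+2/T$.*

*Proof.* **Step 1: Fixed prices.** Let $\mathcal F(p)$ contain the pairs of $\mathcal F_K$ with seller price $p^+$ or buyer price $p^-$. Suppose $s\le p\le b$. If $b-p^+\ge\delta$, take the largest $a$ with $p^++2^a\delta\le b$. The pair $(p^+,p^++2^a\delta)$ trades and earns at least $(b-p^+)/2$. The term $p^--s$ is handled symmetrically, and $p^+-p^-\le\delta$.

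**Step 2: Distributions.** Let $F(p,q)=\mathbb P(S\le p,B\ge q)$ and $P^*=\sup_{p,q}\mathrm{Pro}(p,q)$. The decomposition of [15], obtained from $b-s=(p-s)+(b-q)+(q-p)$, reads
$$\mathrm{GFT}(p,q)=\int_0^pF(u,q)\,du+\int_q^1F(p,v)\,dv+\mathrm{Pro}(p,q).$$
For $u<q$ one has $F(u,q)\le\min\{1,P^*/(q-u)\}$. For $q\le u\le p$ one has $F(u,q)\le F(p,q)$. The first integral is thus at most $1/T+P^*\ln T+\max\{-\mathrm{Pro}(p,q),0\}$, and so is the second. Hence
$$\mathrm{GFT}(p,q)\le2/T+2P^*\ln T+|\mathrm{Pro}(p,q)|.$$
Every feasible $\gamma$ satisfies $\mathbb E_\gamma|\mathrm{Pro}|\le2\,\mathbb E_\gamma\max\{\mathrm{Pro},0\}\le2P^*$. Therefore $\mathrm{OPT}\le2P^*(1+\ln T)+2/T$.

Finally, if $q-p\ge2\delta$, the widest pair $(p^+,p^++2^a\delta)$ inside $[p,q]$ has margin at least $(q-p-\delta)/2$. This gives $P^*\le2\max_{\mathcal F_K}\mathrm{Pro}+2\delta$. □

### 3.3. Budget-Balanced Learning Algorithm

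Both upper bounds use the following scheme, with different main routines. Switching according to the current budget is borrowed from [12].

**Algorithm 1** Budget control

> **for** $t=1,\dots,T$:
> - **if** $BB_{t-1}<1$, play the next round of Exp3 [2] on $\mathcal F_K$, with exploration parameter $1/4$ and profit as reward (a *refill round*);
> - **else** play the next round of the main routine (a *main round*).

A main round loses at most $1$ and a refill round loses nothing, so $BB_t\ge0$ always holds.

**Lemma 3.3.** *Suppose that in each main round the conditional expected profit is at least $-d_t$, where $d_t\ge0$ is determined by the past. Then, in either environment, every $z\in\mathcal F_K$ satisfies*
$$\mathbb E\sum_{t\ \rm refill}\mathrm{Pro}_t(z)\le2\,\mathbb E\sum_{t\ \rm main}d_t+O(\sqrt T\log^2T).$$

*Proof.* **Step 1: Little profit is collected.** Let $\Pi$ be the total profit of the refill rounds. The budget is below $2$ right after the last such round. Hence $\Pi$ is at most $2$ plus the largest cumulative deficit of the main rounds. The centered profits of the main rounds are martingale differences with conditional variance at most $1$. Doob's inequality gives
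$$\mathbb E\,\Pi\le2+\mathbb E\sum_{t\ \rm main}d_t+2\sqrt T.$$

**Step 2: Exp3 collects a constant fraction.** Let $\widehat G(z)$ be the cumulative importance-weighted reward of $z$. The proof of [2, Theorem 3.1] establishes that, on every realization,
$$\Pi\ge\frac34\widehat G(z)-4A\ln A-\frac{e-2}{4A}\sum_{z'}\widehat G(z').$$
Whether a round is a refill round depends only on the past, so $\mathbb E\,\widehat G(z)=\mathbb E\sum_{t\ \rm refill}\mathrm{Pro}_t(z)$. Choosing $z$ to maximize this quantity gives $\mathbb E\,\Pi\ge\frac12\max_z\mathbb E\,\widehat G(z)-4A\ln A$. □

### 3.4. Following Analysis

Section 4 treats the fixed-price benchmark, where the value of interval questions appears in one dimension. Section 5 combines interval questions with guarded pairs to attain the distributional benchmark. Section 6 contains the lower bounds.

## 4. Two Prices: The Best Fixed Price

In this section the valuations are arbitrary. As in [3], the learner uses the pairs $(p_i,q_i)=(i\delta,(i-1)\delta)$ for $i=1,\dots,K$. Define
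$$x_t(i)=\max\{b_t-s_t,0\}\cdot\mathbb I\{s_t\le p_i,\ q_i\le b_t\}.$$
Pair $i$ has profit at least $-\delta$ and gain at least $x_t(i)-\delta$. Moreover, $x_t(i)\ge\mathrm{GFT}_t(p,p)$ whenever $q_i\le p\le p_i$.

### 4.1. Estimator of the Gain From Trade

The estimator measures differences between two pairs at a random scale. It is related in spirit to two-point bandit feedback [1] and to algorithmic chaining [8]. Here the scales are defined by the quantiles of the learner's own distribution. The index $t$ is omitted in this subsection.

Let $\Omega=\{\pi\in\Delta(\{1,\dots,K\}):\pi_i\ge1/(KT)\ \forall i\}$ and $J=\lceil\log_2(2KT^2)\rceil$. Given $\pi\in\Omega$, split $[0,1)$ into consecutive intervals $Z_1,\dots,Z_K$ of lengths $\pi_1,\dots,\pi_K$. Let $i(z)$ be the index of the interval containing $z$. For a dyadic interval $I\subseteq[0,1)$, let $\sigma_I$ equal $-1$ on its left half, $+1$ on its right half, and $0$ elsewhere.

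**Algorithm 2** One round with two prices

> 1. Draw $j$ uniformly from $\{0,\dots,J-1\}$, and then a uniform dyadic interval $I$ of length $2^{-j}$.
> 2. Draw $z$ and $z'$ uniformly from the left and right halves of $I$. Set $u=i(z)$ and $v=i(z')$. Draw $U\sim\mathrm{Unif}[0,1]$ and toss a fair coin.
> 3. On heads, use the menu $\{(p_u,q_u)\}$. Also list $\min\{U,p_v\}$ to the seller and $U$ to the buyer. Set $Y=\mathbb I\{p_u<s\le\min\{U,p_v\},\ U\le b\}$.
> 4. On tails, use the menu $\{(p_v,q_v)\}$. Also list $U$ to the seller and $\max\{U,q_u\}$ to the buyer. Set $Y=-\mathbb I\{s\le U,\ \max\{U,q_u\}\le b<q_v\}$.
> 5. Set $\widehat h=J2^jY\sigma_I$ and $\widehat x(i)=\pi_i^{-1}\int_{Z_i}\widehat h$.

Each list has at most two prices, and the answers determine $Y$. The coin selects a uniform point of $I$, so the pair used has law $\pi$.

**Lemma 4.1.** *The estimator satisfies $\langle\pi,\widehat x\rangle=0$ and $\pi_i|\widehat x(i)|\le J$. Moreover,*
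$$\big|\mathbb E\,\widehat x(i)-x(i)+\langle\pi,x\rangle\big|\le\frac1T,\qquad\mathbb E\sum_i\pi_i\widehat x(i)^2\le2J^2.$$

*Proof.* The first two claims follow from $\int\widehat h=0$ and $\int|\widehat h|\le J$.

**Step 1: Bias.** If $s\le b$, at least one of $s\le p_i$ and $q_i\le b$ holds. Therefore, for $u\le v$,
$$x(v)-x(u)=\max\{b-s,0\}\,\big(\mathbb I\{p_u<s\le p_v\}-\mathbb I\{q_u\le b<q_v\}\big).$$
Since $\mathbb P(s\le U\le b)=\max\{b-s,0\}$, averaging over $U$ and the coin gives $\mathbb E[Y\mid I,u,v]=(x(v)-x(u))/2$.

Let $h(z)=x(i(z))$. Then $\mathbb E[Y\mid I]$ is half the difference between the means of $h$ on the right and left halves of $I$. This is the coefficient of $\sigma_I$ in the Haar expansion of $h$. It follows that $\mathbb E\,\widehat h=h_J-\int h$, where $h_J$ averages $h$ over dyadic intervals of length $2^{-J}$.

The function $h$ takes values in $[0,1]$ and has at most two jumps. Hence $\int|h-h_J|\le2^{1-J}\le\pi_i/T$. Since $\int h=\langle\pi,x\rangle$, the bias bound follows.

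**Step 2: Second moment.** The variable $Y$ vanishes unless $\mathbb I\{s\le p_{i(z)}\}$ or $\mathbb I\{q_{i(z)}\le b\}$ is non-constant on $I$. Both are monotone in $z$, so at most two intervals of each length qualify. By Jensen's inequality,
$$\mathbb E\sum_i\pi_i\widehat x(i)^2\le\mathbb E\int\widehat h^2\le\sum_{j<J}\frac1J\cdot\frac2{2^j}\cdot J^22^j=2J^2.\qquad\square$$

### 4.2. Regret Upper Bound

The estimates can be large and of either sign. To control them, the main routine uses mirror descent with the entropy plus log-barrier regularizer of [5]:
$$R(\pi)=\sum_i\Big(\frac{\pi_i\ln\pi_i}\eta-2J\ln\pi_i\Big),\qquad\eta=\frac1{J\sqrt T}.$$
It starts from the uniform distribution $\pi^0$. After each main round it moves from $\pi$ to the maximizer $\pi'\in\Omega$ of $\langle\widehat x,\cdot\rangle-D_R(\cdot,\pi)$, where $D_R$ is the Bregman divergence.

**Theorem 4.1.** *With $k=2$, Algorithm 1 with this main routine is globally budget balanced and satisfies $\mathcal R_T^{\rm fix}=O(\sqrt T\log^3T)$ on every sequence of valuations.*

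*Proof.* **Step 1: Stability.** The optimality condition for $\pi'$ gives, for every $w\in\Omega$,
$$\langle\widehat x,w-\pi\rangle\le D_R(w,\pi)-D_R(w,\pi')+\big[\langle\widehat x,\pi'-\pi\rangle-D_R(\pi',\pi)\big].$$
The bracket is a sum over coordinates, and its $i$-th term is a concave function of $y=\pi'_i$. Its derivative at $y=2\pi_i$ is at most $\widehat x(i)-J/\pi_i\le0$. Its maximum is therefore attained in $(0,2\pi_i]$. On that range, the $i$-th term of the divergence is at least $(y-\pi_i)^2/(4\eta\pi_i)$. Thus the bracket is at most $\eta\sum_i\pi_i\widehat x(i)^2$.

**Step 2: Main rounds.** Let $p$ be the best fixed price, and choose $i^*$ with $q_{i^*}\le p\le p_{i^*}$. Take $w=(1-1/T)e_{i^*}+\pi^0/T$, so that $D_R(w,\pi^0)\le(\ln K)/\eta+2JK\ln T$. Summing Step 1 over the main rounds and applying Lemma 4.1 gives
$$\mathbb E\sum_{t\ \rm main}\big(x_t(i^*)-\langle\pi_t,x_t\rangle\big)\le\frac{\ln K}\eta+2JK\ln T+2\eta J^2T+2=O(\sqrt T\log^2T).$$
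Passing from $x_t$ to the actual gain adds at most $\delta T\le\sqrt T$.

**Step 3: Refill rounds.** Lemma 3.3 applies with $d_t=\delta$. Together with Lemma 3.2(1), it gives $\mathbb E\sum_{t\ \rm refill}\mathrm{GFT}_t(p,p)=O(\sqrt T\log^3T)$. The learner's own gain in these rounds is non-negative. □

## 5. Three or More Prices: The Distributional Benchmark

In this section the valuations are i.i.d. with an arbitrary law $\mathcal D$. Let $\mathcal M$ consist of all grid pairs and all guarded roundings. It contains $O(K^2)$ menus, each with at most three pairs.

### 5.1. Estimator of Rectangle Probabilities

Let $\mu$ be the law of $(\bar S,\bar B)=(\lceil KS\rceil,\lfloor KB\rfloor)$ on $\{0,\dots,2^L-1\}^2$. These rounded values determine the answers at all grid prices. A *rectangle* is a product of two integer intervals. Two prices per trader reveal whether $(\bar S,\bar B)$ lies in a given rectangle. Such a test is called a *poll*.

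**Lemma 5.1.** *For every $\varepsilon\in(0,1]$ there is a procedure $\mathrm{Survey}(\varepsilon)$ that makes at most $N(\varepsilon)=O(\varepsilon^{-2}\log^7T)$ polls. With probability at least $1-T^{-2}$, it estimates the probabilities of all rectangles within $\varepsilon$.*

*Proof.* **Step 1: The procedure.** Consider the dyadic rectangles, that is, products of two dyadic blocks. There are fewer than $4^{L+1}$ of them, in $(L+1)^2$ shapes. Rectangles of the same shape are disjoint.

Arrange them in a tree rooted at the whole square. The parent of a rectangle is obtained by doubling its buyer block or, if that block is already full, its seller block. All rectangles of one shape then have parents of one shape, and each such parent has two children of the given shape.

Put $\xi=\varepsilon/(8L^2)$ and $\ell=\ln(2\cdot4^{L+1}T^2)$. Assign $u=1$ to the root and proceed downward. For a rectangle $C$ with parent $C'$, there are two cases.

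- If $u(C')\le2\xi$, set $u(C)=u(C')$ without polling.
- Otherwise, poll $C$ exactly $\lceil9\ell\,u(C')/\xi^2\rceil$ times. Set $u(C)$ to the observed frequency plus $\xi/2$.

**Step 2: Accuracy.** Suppose $\mu(C')\le u(C')$ and $C$ is polled $n$ times. Each answer has variance at most $u(C')$. By Bernstein's inequality, the frequency misses $\mu(C)$ by more than $\xi/2$ with conditional probability at most
$$2\exp\Big(-\frac{n\xi^2/4}{2u(C')+\xi/3}\Big)\le2e^{-\ell}.$$
Take a union bound over the first rectangle at which this happens. With probability at least $1-T^{-2}$, every polled rectangle satisfies $\mu\le u\le\mu+\xi$, and every unpolled non-root rectangle satisfies $\mu\le u\le2\xi$.

An arbitrary rectangle is a disjoint union of at most $4L^2$ dyadic ones. Summing their values of $u$ gives an error of at most $8L^2\xi=\varepsilon$.

**Step 3: Number of polls.** On the same event, $u(C')>2\xi$ implies that $C'$ is the root or was polled. In either case $u(C')\le2\mu(C')$. Each child of $C'$ is therefore polled at most $20\ell\mu(C')/\xi^2$ times, and each shape costs at most $40\ell/\xi^2$ polls.

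Set $N(\varepsilon)=40(L+1)^2\ell/\xi^2$. The procedure stops with arbitrary estimates if it would exceed this number, which does not happen on the good event. □

**Corollary 5.1.** *Estimates of all rectangles within $\varepsilon$ yield estimates $\widehat{\mathrm{GFT}}(M)$ and $\widehat{\mathrm{Pro}}(M)$ within $18\varepsilon+2\delta$, for all $M\in\mathcal M$.*

*Proof.* The trade region of $M$ splits into at most nine rectangles with constant payments. This gives the profit within $9\varepsilon$. For each of these rectangles $C$,
$$\mathbb E\big[\delta(\bar B-\bar S)\,\mathbb I_C\big]=\frac1K\sum_{i=1}^K\big(\mu(C\cap\{\bar B\ge i\})-\mu(C\cap\{\bar S\ge i\})\big).$$
The right side involves only rectangles, so it is known within $2\varepsilon$. Finally, $|B-S-\delta(\bar B-\bar S)|\le2\delta$. □

### 5.2. Discretization Error

Call a menu *open* if it has at most $k-2$ pairs. A poll can be added to an open menu without changing the outcome of the round. Define
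$$(\varphi,\zeta)=\begin{cases}(1,\ 2\delta)&\text{if }k\ge5,\\ \big(\tfrac12T^{-1/5},\ \tfrac12T^{-2/5}+2\delta\big)&\text{if }k=3,4.\end{cases}$$

**Lemma 5.2.** *For every $\mathcal D$ there is $\gamma^\circ\in\Delta(\mathcal M)$ that gives probability at least $\varphi$ to open menus and satisfies*
$$\mathbb E_{\gamma^\circ}[\mathrm{GFT}]\ge\mathrm{OPT}-\zeta,\qquad\mathbb E_{\gamma^\circ}[\mathrm{Pro}]\ge-\zeta.$$

*Proof.* Since $\Delta(\mathcal M)$ is compact, it suffices to prove the claim with $\mathrm{OPT}$ replaced by the value of an arbitrary feasible distribution.

**Step 1: Two pairs suffice.** By Carathéodory's theorem, three pairs reproduce the expected gain and profit of that distribution. Optimizing their weights is a linear program with an optimal solution supported on at most two pairs.

Suppose that a single pair with non-negative profit does at least as well. Either it has $p\le q$, or it almost surely never trades and can be replaced by $(0,1)$. Its outer rounding proves the claim, by Lemma 3.1.

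Otherwise, the solution puts weight $\alpha$ on a pair $z$ of positive profit and weight $1-\alpha$ on a pair $(p,q)$ of negative profit, with $\mathrm{GFT}(z)\le\mathrm{GFT}(p,q)$.

**Step 2: A large subsidy needs frequent profit.** Let $m>0$ be the trade probability of $(p,q)$. Feasibility gives
$$(1-\alpha)(p-q)\,m\le\alpha\,\mathrm{Pro}(z)\le\alpha\,\mathrm{GFT}(z)\le\alpha\,\mathrm{GFT}(p,q)\le\alpha m.$$
Thus $p-q\le\alpha/(1-\alpha)$.

**Step 3: Rounding.** Replace $z$ by its outer rounding and $(p,q)$ by its guarded rounding. By Lemma 3.1, gain and profit fall by at most $2\delta$. This proves the claim if $k\ge5$ or $\alpha\ge\varphi$.

In the remaining case $\alpha<\varphi\le1/2$, so $p-q\le2\varphi$. Whenever $(p,q)$ is drawn, use its outer rounding with probability $\varphi$ and its guarded rounding otherwise. Single pairs now have probability at least $\varphi$. By Lemma 3.1, both losses are at most $2\varphi^2+2\delta=\zeta$. □

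### 5.3. Total Regret Upper Bound

The main routine works in epochs $e=0,1,\dots$, with $\varepsilon_e=2^{-e}$ and $r_e=18\varepsilon_e+2\delta$. In epoch $0$, all rectangle estimates are zero. Each later epoch uses the output of the preceding survey.

**Algorithm 3** Epoch $e$ of the main routine

> 1. Using Corollary 5.1, compute a solution $\gamma_e$ of
> $$\max_{\gamma\in\Delta(\mathcal M)}\mathbb E_\gamma[\widehat{\mathrm{GFT}}]\quad\text{s.t.}\quad\mathbb E_\gamma[\widehat{\mathrm{Pro}}]\ge-\zeta-r_e,\quad\gamma(\text{open menus})\ge\varphi.$$
> If the program is infeasible, let $\gamma_e$ be the point mass on $(0,1)$.
> 2. In each main round, draw a menu from $\gamma_e$ and play it.
> 3. If $\varepsilon_e>\delta$, add the next poll of $\mathrm{Survey}(\varepsilon_{e+1})$ whenever the menu is open, and end the epoch when the survey ends. If $\varepsilon_e\le\delta$, the epoch lasts until the horizon.

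**Theorem 5.1.** *Algorithm 1 with this main routine is globally budget balanced. For every distribution $\mathcal D$ on $[0,1]^2$, it satisfies*
$$\mathcal R_T=O(\sqrt T\log^{9/2}T)\ \text{ if }k\ge5,\qquad\mathcal R_T=O(T^{3/5}\log^{9/2}T)\ \text{ if }k=3,4.$$

*Proof.* **Step 1: One main round.** Suppose that the rectangle estimates of epoch $e$ are within $\varepsilon_e$. Then $\gamma^\circ$ is feasible for the program. Consequently,
$$\mathbb E_{\gamma_e}[\mathrm{GFT}]\ge\mathrm{OPT}-d_t,\qquad\mathbb E_{\gamma_e}[\mathrm{Pro}]\ge-d_t,$$
with $d_t=\zeta+2r_e$. If the estimates are inaccurate, the same inequalities hold with $d_t=2$. In both cases $d_t$ is determined by the past.

Each poll is chosen independently of the current valuations, so Lemma 5.1 applies. There are $O(\log T)$ surveys. Inaccurate epochs therefore add $O(1)$ to $\mathbb E\sum d_t$.

**Step 2: Sum over epochs.** In a non-final epoch, each main round makes a poll with conditional probability at least $\varphi$. Its expected number of main rounds is thus at most $N(\varepsilon_{e+1})/\varphi$.

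Let $\varepsilon^*=\sqrt{\ln^7T/(\varphi T)}\ge\delta$. Epochs with $\varepsilon_e\le\varepsilon^*$ contain at most $T$ rounds in total. Hence
$$D:=\mathbb E\sum_{t\ \rm main}d_t=O\Big(\zeta T+\varepsilon^*T+\sum_{e:\,\varepsilon_e>\varepsilon^*}\frac{\log^7T}{\varphi\,\varepsilon_e}\Big)=O\Big(\zeta T+\sqrt{T/\varphi}\,\log^{7/2}T\Big).$$
The regret of the main rounds is at most $D$.

**Step 3: Refill rounds.** Let $n$ be their number. Their regret is at most $\mathbb E[n]\cdot\mathrm{OPT}$. Since the valuations are i.i.d., Lemma 3.3 gives
$$\mathbb E[n]\max_{z\in\mathcal F_K}\mathrm{Pro}(z)\le2D+O(\sqrt T\log^2T).$$
Lemma 3.2(2) then yields $\mathbb E[n]\cdot\mathrm{OPT}=O(D\log T+\sqrt T\log^3T)$. Substituting the values of $\varphi$ and $\zeta$ completes the proof. □

### 5.4. Strict Incentives

Either main routine can be modified as follows. With probability $T^{-1/2}$, unknown to the traders when they answer, discard the menu and choose one listed price uniformly at random. Execute $(p,0)$ if it is a seller price $p$, and $(1,q)$ if it is a buyer price $q$. The other trader always accepts and need not be asked.

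A false answer on any listed price other than one's own valuation now strictly lowers expected utility. The feedback is unchanged, and the budget of a main round covers the loss. Expected gain and profit change by at most $2T^{-1/2}$ per round. Adding this amount to the per-round losses preserves Theorems 4.1 and 5.1.

## 6. Lower Bounds

### 6.1. Three Prices Are Necessary

The first two bounds hide nearly equal valuations from the learner, as in the needle-in-a-haystack arguments of [7, 13].

**Lemma 6.1.** *Fix a learner with finite $k$, a horizon $T$, and offsets $c_1,c_2$. For every sufficiently small $\nu>0$ there is $\theta\in[1/4,1/2]$ with the following property. With probability at least $0.95$ over the learner's random seed, no sequence of valuations makes it list a price within $\nu$ of $\theta+c_1$ or $\theta+c_2$.*

*Proof.* For a fixed seed, at most $N=2kT(k+1)^{2T}$ prices appear over all possible histories. A uniform $\theta\in[1/4,1/2]$ violates the property with probability at most $16N\nu$. Take $\nu\le1/(320N)$ and average over seeds. □

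Seeds with this property are called *blind*.

**Theorem 6.1.** *Suppose that a learner lists any finite number $k$ of prices but uses only menus with at most two pairs. Then $\mathcal R_T\ge T/1000$ for some $\mathcal D$, even without a budget constraint. In particular, this holds for every learner with $k\le2$.*

*Proof.* **Step 1: The instance.** Let $d=1/72$. Apply Lemma 6.1 with offsets $d$ and $4d$, and write $v_i=\theta+id$. Let $\mathcal D$ be uniform on six types:

- the type $(0,1)$;
- three *small* types $(v_0,v_1)$, $(v_2,v_3)$ and $(v_4,v_5)$, each of gain $d$;
- two *decoys* $(v_2,v_1-\nu)$ and $(v_4+\nu,v_3)$, each of gain below $-d$.

No mechanism has expected gain above $W=(1+3d)/6$.

**Step 2: The benchmark.** The pair $(v_4,v_1)$ trades exactly with the first four types. It has gain $W$ and profit $-2d$. The pair $(0,1)$ has gain and profit $1/6$. Giving the latter weight $12d$ is feasible, so $\mathrm{OPT}\ge W-6d^2=W-d/12$.

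**Step 3: The learner.** Fix a blind seed. If a two-pair menu serves all three small types, then one of its pairs $(p,q)$ serves two of them. If one of these is $(v_0,v_1)$, then $p\ge v_2$ and $q\le v_1$. Blindness gives $q<v_1-\nu$, so the first decoy trades. Otherwise $p\ge v_4$ and $q\le v_3$, and blindness makes the second decoy trade.

Every menu used therefore misses a small type or serves a decoy. Its gain is at most $W-d/6$. It follows that $\mathcal R_T\ge T(0.95\,d/6-d/12)=T/960$. □

### 6.2. A Stronger Benchmark Is Unattainable

The next instance uses a failure of discretization similar to [10, Example 1].

**Theorem 6.2.** *For every finite $k$ and every learner that is budget balanced in expectation, there are a distribution $\mathcal D$ and a two-pair menu $M^*$ with $\mathrm{Pro}(M^*)>0$ such that*
$$T\cdot\mathrm{GFT}(M^*)-\mathbb E\sum_t\mathrm{GFT}_t(M_t)\ge T/1000.$$

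*Proof.* Apply Lemma 6.1 with both offsets zero, and write $v_i=\theta+i/6$. The *light* types $(v_0,v_1)$ and $(v_2,v_3)$ have probability $1/8$ each. The *heavy* type $(v_0+\nu,v_3)$ has probability $3/4$. The menu $M^*=\{(v_0,v_1),(v_2,v_3)\}$ serves all three types and earns $1/6$ on each.

Under a blind seed, any pair that serves $(v_0,v_1)$ is also acceptable to the heavy type. If both light types are served, the heavy buyer thus pays at most $v_1$ and the heavy seller receives at least $v_2$. The expected profit of such a round is at most $\frac16(\frac14-\frac34)=-\frac1{12}$.

No round earns more than $1/2$. By budget balance, the expected fraction of rounds with a blind seed and both light types served is at most $6/7$. In an expected fraction of at least $0.95-6/7$ of the rounds, a light type is therefore missed. Each such round loses at least $1/48$ against $M^*$, and no round gains against it. □

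### 6.3. The Square-Root Rate Is Optimal

The known $\Omega(\sqrt T)$ bounds [3, 7] concern learners that post one pair. They do not apply here, since a menu can combine two competing prices and may outperform both. The instance below makes two fixed prices almost optimal among all truthful mechanisms.

**Theorem 6.3.** *Let a learner observe both valuations after each round. Let it use arbitrary mechanisms that satisfy $(\star)$, with prices in $[0,1]$ and no payment without trade. If it is budget balanced in expectation, then on some i.i.d. instance its regret against a fixed price is $\Omega(\sqrt{T/\log T})$.*

*Proof.* Valuations are taken in $[0,3]$, which changes the regret by a factor of three.

**Step 1: The instance.** Let $n=\lceil\log_2T\rceil\ge3$ and $f=1/(40n)$. The distribution $\mathcal D_0$ has an *outer core* $(0,3)$ of mass $4/5$ and an *inner core* $(1,2)$ of mass $1/10$. It also has four chains of types,
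$$(1-a,1),\quad(1,1+a),\quad(2-a,2),\quad(2,2+a),\qquad a\in\{2^{-1},\dots,2^{-n}\},$$
with mass $f$ on each type. The first two chains are called *left*, and the others *right*.

The cores carry total gain $5/2$. Each chain carries gain $G/2$, where $G=2f(1-2^{-n})$. The fixed prices $1$ and $2$ both have gain $V=5/2+G$.

Put $\lambda=10G/9\le20f/9$ and $\Phi_0=\mathrm{GFT}+\lambda\,\mathrm{Pro}$ under $\mathcal D_0$.

**Step 2: Every mechanism has $\Phi_0\le V+1/T$.** If a core is not served, then $\Phi_0\le V+G-\frac1{10}+3\lambda\le V$. Assume that both are served, and write the profit on each core as $(q-1)+(2-p)-1$. Since $\frac9{10}\lambda=G$,
$$\Phi_0=\tfrac52-G+\Psi_{\rm left}+\Psi_{\rm right}.$$
Here $\Psi_{\rm left}$ is the contribution of the left chains to $\Phi_0$, plus the terms $\lambda\cdot\text{mass}\cdot(q-1)$ of the two cores. The quantity $\Psi_{\rm right}$ is its mirror image under $(s,b)\mapsto(3-b,3-s)$.

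Group the inner core's term with the second chain. Suppose that a left chain has a served type, and let $a$ be its smallest served parameter. By $(\star)$, every served type of that chain yields profit at most $a$. For the second chain, the inner core also has $q-1\le a$. The profit terms of the group thus total at most
$$\lambda a\,(nf+\tfrac1{10})=\lambda a/8\le fa/2.$$
Unless $a=2^{-n}$, the next type of the chain is unserved, which forfeits gain $fa/2$. The group therefore contributes at most $G/2+f2^{-n-1}$. This bound also holds if no type of the chain is served, because $\lambda/10\le G/2$.

It remains to add the outer core's term.

- If some type of the first chain is served, the outer core has $q\le1$, so its term is non-positive.
- If only the second chain has a served type, the outer core has $q\le3/2$. Its term is at most $G/2$, and the first chain contributes zero.
- If neither chain has a served type, both cores have $q\le2$, so $\Psi_{\rm left}\le\frac9{10}\lambda=G$.

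In every case $\Psi_{\rm left}\le G+f2^{-n}$. The same holds for $\Psi_{\rm right}$, which proves the claim.

**Step 3: Two indistinguishable markets.** Let $\rho=\frac18\sqrt{f/T}$, so that $\rho\le f/2$ for large $T$. Obtain $\mathcal D_\pm$ by giving mass $f\pm\rho$ to $(1/2,1)$ and mass $f\mp\rho$ to $(2,5/2)$. In each market, one of the two fixed prices has gain $V+\rho/2$.

On each perturbed type, gain plus $\lambda$ times profit lies in $[0,1]$. The analogues of $\Phi_0$ therefore satisfy $\Phi_\pm(M)=\Phi_0(M)\pm\rho\,\psi(M)$, with $|\psi(M)|\le1$. Moreover,
$$\mathrm{KL}(\mathcal D_+\|\mathcal D_-)=2\rho\ln\frac{f+\rho}{f-\rho}\le\frac{8\rho^2}f.$$
By Pinsker's inequality, the two laws of the whole interaction are within $1/4$ in total variation.

By budget balance, the learner's expected total gain under $\mathcal D_\pm$ is at most $\mathbb E_\pm\sum_t\Phi_\pm(M_t)$. The sum of these two quantities is at most
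$$2TV+2+\rho\Big(\mathbb E_+\sum_t\psi(M_t)-\mathbb E_-\sum_t\psi(M_t)\Big)\le2TV+2+\frac{\rho T}2.$$
The two benchmarks sum to $2TV+\rho T$. One of the two regrets is thus at least $\rho T/4-1=\Omega(\sqrt{T/\log T})$. □

Fixed prices are feasible for $\mathrm{OPT}$, so the bound applies to $\mathcal R_T$. By averaging over valuation sequences, it also applies to the worst case of $\mathcal R_T^{\rm fix}$. This completes Table 2.

## 7. Conclusion

The bounded density assumption and the $T^{3/4}$ rate both come from asking each trader about a single price. A second price makes interval questions possible and gives the full-feedback rate against the best fixed price. A third makes it possible to guard subsidized pairs, which is necessary and sufficient for learning the distributional benchmark in every i.i.d. market. Five prices allow both at once and give the optimal $\widetilde\Theta(\sqrt T)$ regret, without the budget ever becoming negative.

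The exact exponents for three and four prices, which lie between $1/2$ and $3/5$, remain open, as do the optimal logarithmic factors.
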